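# Limits of Unbalanced Alternating Gradient Descent beyond Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward and Kolda proved that alternating gradient descent (AGD), started from an unbalanced sketch of the data, factors a rank-$r$ matrix at any width $d\ge r$, at a linear rate that does not depend on the step size. We determine how far this guarantee extends to rank-$r$ tensors of order $p+1$. Over all initializations computable by finitely many arithmetic operations, real radicals and comparisons, the smallest width at which it holds is exactly $p(r-1)+1$. This equals $r$ for matrices and $2r-1$ for third-order tensors. With one column fewer, every such initialization fails on almost every tensor. At the threshold, an explicit initialization achieves polynomial iteration complexity. If the initialization is a sketch, as in the matrix case, then the threshold at order three rises to $\Theta(r^2)$, however the test matrices are designed. For sketches and all other initializations of bounded degree, a rank-independent iteration count takes width $\Theta(r^p)$.

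## 1 Introduction

We study AGD on the objective

$$
f(X_1,\dots,X_p,Y)=\tfrac12\big\|(X_1\odot\cdots\odot X_p)Y^\top-A\big\|_F^2,\qquad X_\ell,Y\in\mathbb R^{n\times d}. \tag{1}
$$

Here $\odot$ is the columnwise Kronecker product, and $A\in\mathbb R^{n^p\times n}$ is the unfolding of a rank-$r$ tensor of order $p+1$. The case $p=1$ is matrix factorization, and $p\ge2$ is CP decomposition.

For $p=1$, Ward and Kolda [WK23] start from $X\sim\eta^{-1/2}A\Phi$ and $Y\sim\eta^{1/2}\Phi'$, where $\Phi,\Phi'$ are Gaussian and $\eta$ is the step size. The large factor has the correct column span and hardly moves, which yields a uniform Polyak–Łojasiewicz (PL) inequality in the small factor. Their theorem has three notable features. Width $d=r$ is enough, the initialization is a single sketch, and at width $(1+\alpha)r$ the iteration count is independent of $r$. They name tensor factorization as a motivation and propose their method for a wider class of low-rank problems.

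We show that none of these three features carries over to $p=2$ without extra width, and we measure how much is needed. In particular, the smallest width at which a closed-form initialization can deliver their conclusion is

$$
d_*=p(r-1)+1 .
$$

The obstruction is symmetry. A tensor is unchanged when its $r$ components are relabelled, and no closed-form computation can single one out. For matrices this is harmless, since any basis of the column span will do. For tensors, the $r$ components are the only rank-one directions in that span. A symmetric rule must therefore reach them through a larger space, and this costs $r-1$ additional columns for each additional mode.

Our lower bounds concern the regime of [WK23], in which the initialization is fixed up to scaling and the rate persists as $\eta\to0$. They do not exclude convergence at smaller width by other mechanisms, with steps large enough to move all factors.

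## 2 Preliminaries

We write $\|\cdot\|$ for the spectral norm, $\operatorname{col}$ for the column span, and $*$ for the entrywise product. The target is

$$
\mathcal A=\sum_{i=1}^r b_{1i}\otimes\cdots\otimes b_{pi}\otimes b_{0i},\qquad A=(B_1\odot\cdots\odot B_p)B_0^\top,
$$

where each $B_\ell=[b_{\ell1},\dots,b_{\ell r}]\in\mathbb R^{n\times r}$ has rank $r$. "Almost every $\mathcal A$" refers to Lebesgue measure on $(B_0,\dots,B_p)$. The mode-$\ell$ unfolding is $A_{(\ell)}\in\mathbb R^{n\times n^p}$.

**Assumption 1 (Alternating gradient descent).** One iteration performs $X_\ell\leftarrow X_\ell-\eta\nabla_{X_\ell}f$ for $\ell=1,\dots,p$, followed by $Y\leftarrow Y-\eta\nabla_Yf$. Each gradient uses the latest values. The residual $(X_1\odot\cdots\odot X_p)Y^\top-A$ after $t$ iterations is denoted $R_t$.

**Assumption 2 (Initialization and key quantities).** A *rule* maps $\mathcal A$ to matrices $Z_1,\dots,Z_p\in\mathbb R^{n\times d}$, with columns $z_{\ell j}$. Put $\bar X_\ell=sZ_\ell$ and $\bar K=\bar X_1\odot\cdots\odot\bar X_p$, where $s>0$ is any scalar for which $\|\bar K\|\le1$. Let $\bar Y$ be arbitrary. None of these depends on $\eta$. AGD starts from

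$$
X_\ell=\eta^{-1/(2p)}\bar X_\ell,\qquad Y=\eta^{1/2}\bar Y .
$$

With $\Pi$ the orthogonal projector onto $\operatorname{col}(\bar K)$, define

$$
\beta=(\text{smallest nonzero singular value of }\bar K)^2,\qquad \gamma=\|(I-\Pi)A\|_F .
$$

For $p=1$ and $Z_1=A\Phi$, this is the initialization of [WK23]. A rule may use a random seed independent of $\mathcal A$. We classify rules by their behavior for each fixed seed.

- A **sketch** has $Z_\ell=A_{(\ell)}\Phi_\ell$. The test matrices $\Phi_1,\dots,\Phi_p$ may have any joint distribution.
- A rule has **degree $q$** if its outputs are polynomials of degree at most $q$ in the entries of $\mathcal A$. It is **analytic** if they are real-analytic functions on the space of all tensors.
- A rule is **closed-form** if it is computed by a terminating program that uses finitely many real constants, the operations $+,-,\times,\div$, real $k$th roots, and comparisons. The running time is unrestricted.

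Closed-form rules include QR factorization, pseudoinversion, and any finite number of power iterations or alternating least squares (ALS) sweeps. They do not include exact eigendecomposition.

**Remark 2.1.** We say that the initialization *succeeds* if $\gamma=0$ and *fails* otherwise. Corollary 4.2 shows that success is equivalent to a linear rate independent of $\eta$, which is the conclusion of [WK23, Theorem 5.1]. Since $B_0$ has rank $r$, success means that

$$
b_{1i}\otimes\cdots\otimes b_{pi}\in\operatorname{col}(Z_1\odot\cdots\odot Z_p)\quad\text{for every } i. \tag{2}
$$

## 3 Main results

**Theorem 3.1 (Main result, informal).** *Let $p\ge2$ and $r\ge3$, and consider AGD under Assumptions 1 and 2.*

1. *If $d<d_*$, every closed-form or analytic rule fails on almost every tensor. If $d=d_*$, an explicit closed-form rule succeeds on every tensor with high probability. For fixed $p$ and small $\eta$, it reaches relative error $\epsilon$ in $\operatorname{poly}(r,\kappa)\log(2/\epsilon)$ iterations, where $\kappa$ bounds the condition numbers of the column-normalized $B_\ell$.*
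2. *For $p=2$, every sketch with $d<r^2/16$ fails on almost every tensor, and some sketch with $d=r(r+1)/2$ succeeds almost surely.*
3. *On well-conditioned random tensors and for small $\eta$, every rule of bounded degree with $\bar Y=0$ needs $\Omega(r^p/d)$ iterations to halve the residual.*

The precise statements are Theorems 5.1–5.3. Three comments are in order.

1. The bound $d_*$ holds for arbitrarily long computations. It also holds for almost every tensor near an orthogonal one with equal weights, so it does not arise from ill-conditioning.
2. Parts 1 and 2 give a positive error floor but no estimate of its size. No uniform estimate is possible in part 1, since a long program can approximate an eigendecomposition. In part 3 the relative error is a constant.
3. Part 3 is sharp when the iteration count is constant: a sketch of width $O(r^p)$ achieves a rate independent of $r$.

### 3.1 Our contribution and prior work

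For matrices, the analysis of [WK23] was extended to simultaneous and accelerated gradient descent in [XWZWT24]. Lemma 4.1 below is an instance of the lazy training principle [COB19].

For symmetric tensors of order $p+1$, Wang et al. [WWLMG20] proved that lazy training from a data-independent start needs width $\Omega(n^p)$. Sketching the data evades that bound. They also analyzed a modified gradient method at width $O(r^{2.5(p+1)}\log n)$ for fixed accuracy. Arvanitakis, Srinivas and Vijayaraghavan [ASV25] proved global convergence of randomly initialized ALS at width $O(r^2)$ for third-order tensors. Both upper bounds apply without our assumption of independent factors. Zhang et al. [ZTY+26] study lower bounds for Gaussian-initialized methods in which one factor is confined to its initial span. To our knowledge, ours are the first width lower bounds for lazy training that hold over entire classes of data-dependent initializations.

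The algebra behind Theorem 5.1 has classical sources. Multiplication in a simple extension of degree $r$ of an infinite field has bilinear complexity $2r-1$ [FZ77, Win77]. We borrow both the substitution argument and the interpolation argument from that theory. Lemma 4.3 is a form of the *casus irreducibilis* [Isa85], and Galois obstructions in optimization go back at least to [Baj88]. Recently, Wang and Yuan [WY26] constructed rational tensors whose shortest nonnegative decomposition, of length $r$, generates a field of degree $r!$, although rational decompositions of length $2r$ exist. These results concern particular instances over a fixed field. Theorem 5.1 concerns almost every real tensor and identifies the exact threshold for an optimization guarantee.

Our matching initialization uses the matrix pencil of Jennrich's algorithm [Har70, LRA93]. That algorithm diagonalizes the pencil and finds a decomposition of width $r$. The purpose of our construction is to show that the lower bound is attained.

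## 4 Preliminary lemmas

**Lemma 4.1 (Reduction to linear regression).** *Under Assumptions 1 and 2, there is $L\ge1$, independent of $\eta$ and $t$, such that*

$$
\|R_t-(I-\bar K\bar K^\top)^tR_0\|_F\le L\eta t^3\qquad\text{whenever } L\eta t^3\le1 .
$$

Appendix B contains the proof. Note that $R_0=\bar K\bar Y^\top-A$ is independent of $\eta$.

**Corollary 4.2.**

1. *Suppose $\gamma=0$. For $\epsilon\in(0,1)$, let $T=\lceil\beta^{-1}\log(2/\epsilon)\rceil$. Then $\|R_T\|_F\le\epsilon\|R_0\|_F$ whenever $\eta\le\min\{1,\epsilon\|R_0\|_F/2\}/(LT^3)$.*
2. *Suppose $\gamma>0$. Then $\|R_t\|_F\ge\gamma/2$ whenever $t^3\le\min\{1,\gamma/2\}/(L\eta)$. In particular, the iteration complexity is unbounded as $\eta\to0$.*

*Proof.* If $\gamma=0$, the columns of $R_0$ lie in $\operatorname{col}(\bar K)$, where $I-\bar K\bar K^\top$ has norm $1-\beta$. In general, $(I-\Pi)(I-\bar K\bar K^\top)^tR_0=-(I-\Pi)A$, which has Frobenius norm $\gamma$. Both claims now follow from Lemma 4.1. ∎

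When $\gamma>0$, the function $f(\bar X_1,\dots,\bar X_p,\cdot)$ has minimum $\gamma^2/2$. Thus no PL inequality $\|\nabla_Yf\|_F^2\ge cf$ with $c>0$ holds for it either.

The next lemma says that real radicals cannot tell the components apart.

**Lemma 4.3.** *Let $\mathbb F\subset\mathbb L\subset\mathbb R$ be fields, with $\mathbb L/\mathbb F$ Galois with group $\mathfrak S_r$. Let $\mathbb E\subset\mathbb R$ be obtained from $\mathbb F$ by successively adjoining finitely many real radicals. Then every 3-cycle in $\mathfrak S_r$ extends to an automorphism of $\mathbb{LE}$ that fixes $\mathbb E$.*

*Proof.* Restriction to $\mathbb L$ identifies $G(\mathbb E)=\operatorname{Gal}(\mathbb{LE}/\mathbb E)$ with a subgroup of $\mathfrak S_r$. By induction, it suffices to treat one step $\mathbb E'=\mathbb E(\alpha)$, where $\alpha\notin\mathbb E$ is real and $\alpha^k\in\mathbb E$ for a prime $k$.

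The polynomial $x^k-\alpha^k$ has no root in $\mathbb E$, so it is irreducible because $k$ is prime. The index of $G(\mathbb E')$ in $G(\mathbb E)$ is $[\mathbb{LE}\cap\mathbb E':\mathbb E]$, which is therefore $1$ or $k$. If it is $k$, then $\alpha\in\mathbb{LE}$. This field is real and normal over $\mathbb E$, so all roots of $x^k-\alpha^k$ are real, and $k=2$.

A subgroup of index at most two contains all squares. Every 3-cycle is the square of its inverse, so the 3-cycles survive each step. ∎

For sketches we use the following fact about polynomial arrays.

**Proposition 4.4 (Separating the diagonal).** *Let $v:\mathbb R^N\times\mathbb R^N\to\mathbb R^d$ be a polynomial map of degree at most $q$ in its first argument. Let the coordinates of $\pi_1,\dots,\pi_r\in\mathbb R^N$ be algebraically independent over the field generated by the coefficients of $v$. If*

$$
v(\pi_i,\pi_i)\notin\operatorname{span}\{v(\pi_j,\pi_k):j\ne k\}\quad\text{for every } i,
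$$

*then $d\ge r^2/(4(q+2))$.*

This is proved in Appendix C.

We now construct initializations that succeed. Let $p\ge2$. Contracting the last mode of $\mathcal A$ with $w\in\mathbb R^n$ and unfolding along mode $\ell$ gives

$$
M_\ell(w)=B_\ell\operatorname{diag}(B_0^\top w)H_\ell^\top,\qquad H_\ell=\bigodot_{1\le k\le p,\ k\ne\ell}B_k ,
$$

where $H_\ell$ has rank $r$. Draw independent standard Gaussian $w,w',h\in\mathbb R^n$ and $\Omega\in\mathbb R^{n^{p-1}\times r}$. Put $S_\ell=M_\ell(w)\Omega$ and $S_\ell'=M_\ell(w')\Omega$. The *resolvent rule* with nodes $\theta_1,\dots,\theta_d\in\mathbb R$ is

$$
z_{\ell j}=S_\ell(\theta_jS_\ell-S_\ell')^\dagger h. \tag{3}
$$

Each column requires one $n\times r$ least squares solve. For the analysis, let $\lambda_i=\langle b_{0i},w'\rangle/\langle b_{0i},w\rangle$.

**Proposition 4.5 (Initialization).** *Almost surely, the rule (3) succeeds for every choice of $d\ge d_*$ distinct nodes outside $\{\lambda_1,\dots,\lambda_r\}$.*

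*Proof.* Almost surely the $\lambda_i$ are distinct, and the matrices

$$
G_\ell=\operatorname{diag}(B_0^\top w)H_\ell^\top\Omega,\qquad D_\ell=\operatorname{diag}(B_\ell^\dagger h)
$$

are invertible. We have $S_\ell=B_\ell G_\ell$ and $\theta S_\ell-S_\ell'=B_\ell\operatorname{diag}(\theta-\lambda_i)G_\ell$. Hence $z_{\ell j}=B_\ell D_\ell u(\theta_j)$, where $u_i(\theta)=1/(\theta-\lambda_i)$, and

$$
Z_1\odot\cdots\odot Z_p=(B_1D_1\otimes\cdots\otimes B_pD_p)\,U,\qquad U=[u(\theta_j)^{\otimes p}]_{j\le d}. \tag{4}
$$

By (2), it suffices to show that $e_i^{\otimes p}\in\operatorname{col}(U)$ for every standard basis vector $e_i$.

Let $P(\theta)=\prod_i(\theta-\lambda_i)$. Then $(P(\theta)u(\theta))^{\otimes p}$ is a vector of polynomials of degree $p(r-1)=d_*-1$. By Lagrange interpolation, each of its values is a linear combination of its values at the nodes. Its value at $\lambda_i$ is $P'(\lambda_i)^pe_i^{\otimes p}$, and $P'(\lambda_i)\neq0$. ∎

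Any fixed set of $d_*$ nodes therefore works almost surely. A more careful choice controls the rate.

**Proposition 4.6 (Conditioning).** *Let $\delta\in(0,1)$, and let $\kappa$ bound the condition numbers of $B_0,\dots,B_p$ after their columns are normalized. There is a closed-form choice of $d_*$ nodes such that, with probability at least $1-\delta$, the rule (3) succeeds and, when scaled so that $\|\bar K\|=1$, satisfies*

$$
\beta^{-1}\le C_p\,(r\kappa/\delta)^{Cp^2}.
$$

*Here $C$ is an absolute constant and $C_p$ depends only on $p$.*

The proof is given in Appendix D.

## 5 Main results: statements and proofs

**Theorem 5.1.** *Let $p\ge2$ and $n\ge r\ge3$.*

1. *Let $d\le p(r-1)$, and fix a closed-form or analytic rule together with its seed. Then $\gamma>0$ for almost every $\mathcal A$. Consequently, AGD needs $\Omega(\eta^{-1/3})$ iterations to bring $\|R_t\|_F$ below $\gamma/2$.*
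2. *Let $d=p(r-1)+1$, and use the closed-form rule of Proposition 4.6. For every $\mathcal A$ as in that proposition, the following holds with probability at least $1-\delta$. For each $\epsilon\in(0,1)$ there is*
$$
T\le\big\lceil C_p(r\kappa/\delta)^{Cp^2}\log(2/\epsilon)\big\rceil
$$
*such that $\|R_T\|_F\le\epsilon\|R_0\|_F$ for all step sizes in the range given by part 1 of Corollary 4.2.*

*Proof.* Part 2 follows from Proposition 4.6 and Corollary 4.2.

For part 1, first consider a closed-form rule. Its constants generate a countable field $\Bbbk$. For almost every $\mathcal A$, the entries of $B_0,\dots,B_p$ are algebraically independent over $\Bbbk$. Fix such a tensor, and let $\mathbb L\subset\mathbb R$ be the field that these entries generate over $\Bbbk$.

The group $\mathfrak S_r$ acts faithfully on $\mathbb L$ by $b_{\ell i}\mapsto b_{\ell\sigma(i)}$. Let $\mathbb F$ be the fixed field. By Artin's theorem, $\mathbb L/\mathbb F$ is Galois with group $\mathfrak S_r$. The entries of $\mathcal A$ and the constants of the program lie in $\mathbb F$. Whichever branches the program follows, its output therefore lies in a field $\mathbb E$ as in Lemma 4.3.

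Partition $\{1,\dots,d\}$ into sets $J_1,\dots,J_p$ of size at most $r-1$. For each $\ell$, choose a nonzero $\xi_\ell\in\mathbb E^n$, supported on the first $r$ coordinates, with

$$
\langle\xi_\ell,z_{\ell j}\rangle=0\qquad(j\in J_\ell).
$$

This is possible because there are at most $r-1$ equations over $\mathbb E$ in $r$ unknowns. The vector $\xi=\xi_1\otimes\cdots\otimes\xi_p$ is then orthogonal to every column of $Z_1\odot\cdots\odot Z_p$.

The top $r\times r$ block of $B_\ell$ is invertible, so $\langle\xi_\ell,b_{\ell i}\rangle\ne0$ for some $i$. By Lemma 4.3, every 3-cycle $\sigma$ gives a field automorphism that fixes $\xi_\ell$. It sends this nonzero number to $\langle\xi_\ell,b_{\ell\sigma(i)}\rangle$. Since $r\ge3$, we conclude that $\langle\xi_\ell,b_{\ell i}\rangle\ne0$ for *all* $i$. Hence

$$
\langle\xi,\;b_{1i}\otimes\cdots\otimes b_{pi}\rangle=\prod_{\ell=1}^p\langle\xi_\ell,b_{\ell i}\rangle\ne0,
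$$

and (2) fails.

For an analytic rule, let $\mathbb L$ be the fraction field of the real-analytic functions of $(B_0,\dots,B_p)$, and let $\mathbb E$ be the subfield fixed by $\mathfrak S_r$. The outputs of the rule lie in $\mathbb E$. The same argument produces $\xi_\ell\in\mathbb E^n$ such that every $\langle\xi_\ell,b_{\ell i}\rangle$ is a nonzero element of $\mathbb L$. A nonzero analytic function vanishes only on a null set. So almost everywhere the $\xi_\ell$ are defined and these inner products are nonzero, and (2) fails again.

The iteration bound is part 2 of Corollary 4.2. ∎

The resolvent rule is nonlinear in the data. The next theorem shows that this is unavoidable at any width $o(r^2)$.

**Theorem 5.2.** *Let $p\ge2$ and $n\ge r$.*

1. *If $d<r^2/(4(p+2))$, then for any test matrices $\Phi_1,\dots,\Phi_p$, the sketch fails for almost every $\mathcal A$.*
2. *If $d\ge\binom{r+p-1}{p}$, there is a random sketch that succeeds almost surely for each $\mathcal A$.*

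*Proof.* Let $\pi_i=(b_{0i},\dots,b_{pi})$. A sketch has the form $Z_\ell=\sum_ib_{\ell i}\phi_\ell(\pi_i)^\top$, where $\phi_\ell$ is a polynomial map into $\mathbb R^d$ of degree at most $p$ determined by $\Phi_\ell$. Thus

$$
Z_1\odot\cdots\odot Z_p=\sum_{i_1,\dots,i_p}(b_{1i_1}\otimes\cdots\otimes b_{pi_p})\big(\phi_1(\pi_{i_1})*\cdots*\phi_p(\pi_{i_p})\big)^\top .
$$

The $r^p$ Kronecker products in this sum are linearly independent. If (2) holds, then for each $i$ there is a vector $y_i\in\mathbb R^d$ whose inner product with $\phi_1(\pi_{i_1})*\cdots*\phi_p(\pi_{i_p})$ is $1$ when $i_1=\dots=i_p=i$ and $0$ otherwise.

Set $v(x,x')=\phi_1(x)*\phi_2(x')*\cdots*\phi_p(x')$. Then $y_i$ annihilates $v(\pi_j,\pi_k)$ for all $j\ne k$, but not $v(\pi_i,\pi_i)$. For almost every $\mathcal A$, Proposition 4.4 applies with $q=p$. This proves part 1.

For part 2, take $z_{\ell j}=M_\ell(w_j)g$, where $g\in\mathbb R^{n^{p-1}}$ and $w_1,\dots,w_d\in\mathbb R^n$ are independent standard Gaussian vectors. This is a sketch. It satisfies (4) with $D_\ell=\operatorname{diag}(H_\ell^\top g)$ and with $B_0^\top w_j$ in place of $u(\theta_j)$.

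The symmetric tensors of order $p$ on $\mathbb R^r$ form a space of dimension $\binom{r+p-1}{p}$. A proper subspace of it contains $u^{\otimes p}$ only for a null set of $u$. Almost surely, therefore, the columns of $U$ span the whole space, which contains every $e_i^{\otimes p}$. ∎

Finally, we turn to the dependence of the iteration count on $r$.

**Theorem 5.3.** *Let $n\ge16r$, and let $B_0,\dots,B_p$ have independent $\mathcal N(0,1/n)$ entries.*

1. *For $\delta\in(0,1)$ there is $c=c(p,q,\delta)>0$ with the following property. For any rule of degree $q$ and $\bar Y=0$, with probability at least $1-\delta-2(p+1)e^{-r/2}$, all sufficiently small $\eta$ give*
$$
\|R_t\|_F\ge\tfrac12\|A\|_F\qquad\text{for all } t\le c\,r^p/d .
$$
2. *With probability at least $1-2(2p+1)e^{-r/2}$, a sketch of width $(16r)^p$ succeeds with $\beta\ge9^{-p(p+2)}$.*

*Proof.* By Proposition A.1, outside an event of probability $2(p+1)e^{-r/2}$, all singular values of all $B_\ell$ lie in $[1/2,3/2]$. Call this event $\mathcal G$. On $\mathcal G$ we have $\|A\|_F^2\ge4^{-(p+1)}r$.

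For part 1, fix the seed. Hidden constants depend only on $p,q,\delta$. The variable $g_{\ell ij}=\langle b_{\ell i},z_{\ell j}\rangle$ is a Gaussian polynomial of degree at most $(p+1)q+1$. Relabelling the components does not change $z_{\ell j}$, so $m_{\ell j}=\mathbb E g_{\ell ij}^2$ is independent of $i$. Let $M=\max_j\prod_\ell m_{\ell j}$, attained at $j_*$.

Write $Q=Z_1\odot\cdots\odot Z_p$. Then $Q^\top A=WB_0^\top$, where $W_{ji}=\prod_\ell g_{\ell ij}$. Hölder's inequality and Proposition A.2 give $\mathbb E\|W\|_F^2=O(drM)$. By Markov's inequality, $\|W\|_F^2=O(drM)$ with probability at least $1-\delta/2$.

Suppose $M>0$. The nonnegative polynomial $\|B_\ell^\top z_{\ell j_*}\|^2$ has mean $rm_{\ell j_*}$. By Proposition A.3, with probability at least $1-\delta/2$ it is $\Omega(rm_{\ell j_*})$ for every $\ell$. On $\mathcal G$, this gives

$$
\|Q\|^2\ge\prod_\ell\|z_{\ell j_*}\|^2=\Omega(r^pM).
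$$

Since $\bar K$ is a multiple of $Q$ with norm at most one,

$$
\|\bar K^\top A\|_F^2\le\frac{\|Q^\top A\|_F^2}{\|Q\|^2}=O(dr^{1-p})=O(d/r^p)\,\|A\|_F^2 .
$$

If $M=0$, then $\bar K^\top A=0$ almost surely, so the final bound still holds. The inequality $(1-x)^{2t}\ge1-2tx$ on $[0,1]$ now yields

$$
\|(I-\bar K\bar K^\top)^tA\|_F^2\ge\|A\|_F^2-2t\|\bar K^\top A\|_F^2\ge\tfrac12\|A\|_F^2
$$

for $t\le cr^p/d$. Lemma 4.1 completes part 1.

For part 2, draw standard Gaussian $\Psi_\ell\in\mathbb R^{n^p\times16r}$. Repeat their columns in all $(16r)^p$ combinations, so that $Q=\bigotimes_\ell A_{(\ell)}\Psi_\ell$. On $\mathcal G$, the extreme nonzero singular values of $A_{(\ell)}$ have ratio at most $3^{p+1}$. By Proposition A.1, with probability at least $1-2e^{-r/2}$, multiplication by $\Psi_\ell$ preserves the column span and increases this ratio by a factor of at most $3$. Then (2) holds, and $\bar K=Q/\|Q\|$ has $\beta\ge9^{-p(p+2)}$. ∎

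For $p\ge3$, Theorem 5.2 places the width at which sketches first succeed between orders $r^2$ and $r^p$. We have not closed this gap.

## 6 An exact example

Both sides of the threshold are visible in a $3\times3\times3$ integer tensor. Let $\lambda_1,\lambda_2,\lambda_3$ be the three real roots of the irreducible cubic $\theta^3-3\theta+1$. Put $b_i=(1,\lambda_i,\lambda_i^2)$ and $\mathcal A=\sum_ib_i^{\otimes3}$. For $0\le j,k,l\le2$,

$$
\mathcal A_{jkl}=a_{j+k+l},\qquad (a_0,\dots,a_6)=(3,0,6,-3,18,-15,57).
$$

This tensor has real rank three, and $d_*=5$.

Take $z_{1j}=z_{2j}=(1,\theta_j,\theta_j^2)$ with $\theta_j=-2,-1,0,1,2$. The five outer products span the $3\times3$ Hankel matrices, which include every $b_ib_i^\top$. So this initialization succeeds.

Now take any four pairs of rational columns. Choose nonzero rational vectors $\xi_1\perp z_{11},z_{12}$ and $\xi_2\perp z_{23},z_{24}$. Each $\langle\xi_\ell,b_i\rangle$ is the value at $\lambda_i$ of a nonzero rational polynomial of degree at most two, so it is nonzero. Thus $\xi_1\otimes\xi_2$ certifies failure, however closely the columns approximate the $b_i$.

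## A Non-asymptotic Gaussian bounds

**Proposition A.1 ([Ver10]).** *If $G\in\mathbb R^{n\times r}$ is standard Gaussian and $n\ge r$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt r+t$ of $\sqrt n$.*

In the next two statements, $g$ is a nonzero polynomial of degree at most $k$ in independent Gaussian variables.

**Proposition A.2 (Hypercontractivity, [Jan97]).** *For $s\ge2$, $\|g\|_{L^s}\le(s-1)^{k/2}\|g\|_{L^2}$.*

**Proposition A.3 ([CW01]).** *For $\tau>0$, $\mathbb P(|g|\le\tau\|g\|_{L^2})\le Ck\tau^{1/k}$, where $C$ is an absolute constant.*

## B Proof of Lemma 4.1

Set $\hat X_\ell=\eta^{1/(2p)}X_\ell$, $\hat Y=\eta^{-1/2}Y$ and $\hat K=\hat X_1\odot\cdots\odot\hat X_p$. The residual is $R=\hat K\hat Y^\top-A$, and the updates become

$$
\hat X_\ell\leftarrow\hat X_\ell-\eta^{1+1/p}\,\nabla_{X_\ell}f(\hat X_1,\dots,\hat X_p,\hat Y),\qquad \hat Y\leftarrow\hat Y-R^\top\hat K .
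$$

We may assume $t\ge1$, so that $\eta\le1$. Call a state *bounded* if $\|R\|_F\le\|R_0\|_F+1$ and $\|\hat X_\ell-\bar X_\ell\|_F\le1$ for all $\ell$. Hidden constants below depend only on $A$, the $\bar X_\ell$ and $\bar Y$.

Consider one of the first $(p+1)t$ block updates, and suppose that all preceding states were bounded. The following estimates hold up to and including this update.

- Each $Y$-update moves $\hat Y$ by $O(1)$, so $\|\hat Y\|_F=O(t)$.
- Each $X$-update therefore moves its factor by $O(\eta t)$ and changes $R$ by $O(\eta t^2)$. In total, $\hat X_\ell-\bar X_\ell$ and $\hat K-\bar K$ are $O(\eta t^2)$.
- Each $Y$-update replaces $R$ by $(I-\hat K\hat K^\top)R=(I-\bar K\bar K^\top)R+O(\eta t^2)$.

Since $\|I-\bar K\bar K^\top\|\le1$, these errors at most add. The current residual is thus within $O(\eta t^3)$ of $(I-\bar K\bar K^\top)^jR_0$, where $j$ counts the completed $Y$-updates. Take $L\ge1$ larger than the hidden constants. Then $L\eta t^3\le1$ ensures that the new state is bounded, and the lemma follows by induction. ∎

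## C Proof of Proposition 4.4

We use the standard notion of the height of a subspace over a function field. Let $x$ be a vector of $N$ indeterminates, $V$ a finite-dimensional real vector space, and $F$ a subspace of $V\otimes\mathbb R(x)$. A *Plücker vector* of $F$ is a nonzero multiple of the exterior product of a basis. Up to a real scalar, exactly one Plücker vector is *primitive*, meaning that its coordinates are polynomials with no common factor. Its degree is the *height* $\operatorname{ht}F$. Every nonprimitive polynomial Plücker vector has larger degree. The zero subspace has Plücker vector $1$ and height $0$.

**Step 1: real linear maps do not increase height.** Let $\psi:V\to V'$ be real linear, and let $j=\dim(F\cap\ker\psi)$. Choose $j$ coordinate functionals, together denoted $\chi:V\to\mathbb R^j$, that are independent on $F\cap\ker\psi$. Then $(\psi,\chi)$ maps $F$ isomorphically onto $\psi F\oplus\mathbb R(x)^j$. It therefore sends the primitive Plücker vector $\omega$ of $F$ to $\omega'\wedge e_1\wedge\dots\wedge e_j$, where $\omega'$ is a Plücker vector of $\psi F$. The coordinates of $\omega'$ are real linear combinations of those of $\omega$, so $\operatorname{ht}\psi F\le\operatorname{ht}F$.

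**Step 2: a potential function.** Let $m=\lceil r/2\rceil$. For $0\le s\le m$, put

$$
U_s=\operatorname{span}\{v(\pi_j,\pi_k):j>m,\ k\le s\}\subset\mathbb R^d .
$$

Let $F_s\subset(\mathbb R^d/U_s)\otimes\mathbb R(x)$ be spanned by the classes of $v(x,\pi_k)$ for $k\le s$, and set

$$
\Theta_s=\dim F_s+\operatorname{ht}F_s .
$$

Then $\Theta_0=0$ and $\Theta_m\ge0$. Let $\psi_s:\mathbb R^d/U_{s-1}\to\mathbb R^d/U_s$ be the quotient map. The space $F_s$ is spanned by $\psi_sF_{s-1}$ and $v(x,\pi_s)$. Call $s$ *free* if $F_s\ne\psi_sF_{s-1}$. Taking the exterior product with $v(x,\pi_s)$ raises degrees by at most $q$, so Step 1 gives

$$
\Theta_s\le\Theta_{s-1}+q+1\qquad\text{if } s \text{ is free}. \tag{5}
$$

**Step 3: few indices are free.** Let $\Bbbk$ be the field generated by the coefficients of $v$. Consider the array of values of $v$ with first argument in $\{x,\pi_{m+1},\dots,\pi_r\}$ and second argument in $\{\pi_1,\dots,\pi_s\}$. If $s$ is free, the entry $v(x,\pi_s)$ is outside the span of the other entries.

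All these arguments are algebraically independent over $\Bbbk$. Permuting the first arguments, or the second arguments, therefore does not change which minors vanish. Hence every entry is outside the span of the others, and $(r-m+1)s\le d$. So the number $a$ of free indices satisfies

$$
a\le d/(r-m+1). \tag{6}
$$

**Step 4: every other index lowers the potential.** Suppose $s$ is not free, so $F_s=\psi_sF_{s-1}$. Neither dimension nor height increases. Assume for a contradiction that both are unchanged.

Let $\omega$ be the primitive Plücker vector of $F_{s-1}$. Its image $\omega'$ under $\psi_s$ is a polynomial Plücker vector of $F_s$ of degree at most $\operatorname{ht}F_s$. Hence $\omega'$ is primitive.

Choose $J\subset\{1,\dots,s-1\}$ such that the $v(x,\pi_k)$, $k\in J$, form a basis of $F_{s-1}$. Their exterior product modulo $U_{s-1}$ equals $g(x)\omega(x)$ for a polynomial $g$.

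We claim that $g(\pi_s)\ne0$. The independence of this basis modulo $U_{s-1}$ is witnessed by a nonzero minor. That minor is a polynomial in $x$ with coefficients in the field generated over $\Bbbk$ by the $\pi_j$ with $j\ne s$. By algebraic independence, it does not vanish at $x=\pi_s$. Thus $g(\pi_s)\omega(\pi_s)\ne0$, proving the claim.

The same vectors form a basis of $F_s$, with exterior product $g\omega'$. Write

$$
v(x,\pi_s)\equiv\sum_{k\in J}\alpha_k(x)\,v(x,\pi_k)\pmod{U_s}.
$$

Replacing the $k$th basis vector by $v(x,\pi_s)$ in the exterior product shows that $\alpha_kg\omega'$ has polynomial coordinates. Since $\omega'$ is primitive, $\alpha_kg$ is a polynomial. We may therefore multiply the relation by $g$, set $x=\pi_s$, and divide by $g(\pi_s)$. This gives

$$
v(\pi_s,\pi_s)\in U_s+\operatorname{span}\{v(\pi_s,\pi_k):k<s\},
$$

contrary to the hypothesis. Hence $\Theta_s\le\Theta_{s-1}-1$.

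**Conclusion.** By (5) and Step 4, $0\le\Theta_m\le(q+1)a-(m-a)$, so $m\le(q+2)a$. Together with (6), this yields

$$
d\ge\frac{m(r-m+1)}{q+2}\ge\frac{r^2}{4(q+2)}.\qquad∎
$$

## D Proof of Proposition 4.6

Hidden constants depend only on $p$. By absorbing scalars into $B_0$, we may assume that $B_1,\dots,B_p$ have unit columns. The $\lambda_i$ are unaffected by column scaling, so in estimating them we may assume the same of $B_0$. Each of these matrices then has smallest singular value at least $1/\kappa$.

**A good event.** Let $\Lambda=4pr^2\kappa/\delta$. Each of the following events has probability at most $\kappa/\Lambda$.

- $|\lambda_i|>\Lambda$. Indeed, $\lambda_i$ is a standard Cauchy variable.
- $|\lambda_i-\lambda_k|<1/\Lambda$, for $i\ne k$. Given $w$, the difference is a centered Gaussian with standard deviation at least $1/(\kappa|\langle b_{0i},w\rangle|)$.
- $|(D_\ell)_{ii}|<1/\Lambda$, and likewise $|(D_\ell)_{ii}|>\Lambda$. This entry is a centered Gaussian with standard deviation in $[1,\kappa]$.

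There are at most $4pr^2$ such events, so with probability at least $1-\delta$ none occurs. We work on this event and relabel so that $\lambda_1<\dots<\lambda_r$.

**The nodes.** Let $\tau=c_pr^{-2}\Lambda^{-4p}$ for a small constant $c_p>0$. Evaluate $P(\theta)=\det(\theta I-S_1^\dagger S_1')$ on the grid $\tau\mathbb Z\cap[-2\Lambda,2\Lambda]$. Almost surely no $\lambda_i$ is on the grid, and the sign changes reveal the first grid point $g_i$ above each $\lambda_i$. Use the $d_*$ nodes

$$
g_i+k\tau\quad(i<r,\ 1\le k\le p),\qquad\text{and}\qquad 2\Lambda .
$$

This choice is closed-form, and it succeeds by Proposition 4.5. Write $g_i+k\tau=\lambda_i+\tau s_{ik}$, so that $s_{ik}=s_{i1}+k-1$ with $s_{i1}\in(1,2)$. This node is at distance at least $1/(2\Lambda)$ from every other $\lambda_j$.

**A nearly triangular submatrix.** The rows of $U$ are monomials of degree $p$ in $u_1,\dots,u_r$, evaluated at the nodes. Form a $d_*\times d_*$ matrix $N$ from the rescaled rows

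$$
\tau^m(\lambda_i-\lambda_r)^{p-m}\,u_i^mu_r^{p-m}\quad(i<r,\ 1\le m\le p),\qquad\text{and}\qquad u_r^p .
$$

Row $(i,m)$ equals $s_{ik}^{-m}+O(\tau\Lambda)$ at the node $g_i+k\tau$. It is $O(\tau\Lambda^{2p})$ at all remaining nodes. The last row is $O(\Lambda^p)$ everywhere and at least $(3\Lambda)^{-p}$ at the node $2\Lambda$. Therefore

$$
N=N_0+E,\qquad N_0=\begin{pmatrix}V&0\\ y^\top&\nu\end{pmatrix},
$$

with $\|E\|=O(r\tau\Lambda^{2p})$, $\|y\|=O(\sqrt r\,\Lambda^p)$ and $\nu\ge(3\Lambda)^{-p}$. The matrix $V$ is block diagonal, with $p\times p$ blocks $(s_{ik}^{-m})_{m,k}$. These are scaled Vandermonde matrices, invertible for every $s_{i1}\in[1,2]$, so $\|V^{-1}\|=O(1)$ by compactness. Hence $\|N_0^{-1}\|=O(\sqrt r\,\Lambda^{2p})$, and $\|N_0^{-1}\|\|E\|\le1/2$ when $c_p$ is small.

The rows were rescaled by factors of magnitude at most $(2\Lambda)^p$, and every node is at distance at least $\tau$ from every $\lambda_i$. Consequently,

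$$
\sigma_{\min}(U)=\Omega(r^{-1/2}\Lambda^{-3p}),\qquad \|U\|\le\sqrt{d_*}\,(\sqrt r/\tau)^p .
$$

Each $B_\ell D_\ell$ has condition number at most $\kappa\Lambda^2$. By (4) and the normalization $\|\bar K\|=1$,

$$
\beta^{-1/2}\le(\kappa\Lambda^2)^p\,\frac{\|U\|}{\sigma_{\min}(U)} .
$$

Substituting the values of $\Lambda$ and $\tau$ gives the stated bound. ∎
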